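\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\erf}{erf}

\title{How Much Noise Stabilizes a Recurrent Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how much additive noise guarantees the stability of a continuous-time leaky recurrent neural network (RNN). For a $\tanh$ network with leak rate $\gamma$ and weights $W$, the stability theorem of Lim, Erichson, Hodgkinson and Mahoney requires $\|W\|<\gamma$. We show that no amount of additive noise raises this threshold, by constructing chaotic networks with $\|W\|$ arbitrarily close to $\gamma$. The effect of noise is governed instead by the \emph{redundancy} $\rho$, the squared spectral norm of $W$ after its rows are normalized. Noise of strength $\sigma\asymp\sqrt{\rho/\gamma}$ is necessary and sufficient to stabilize all networks of redundancy at most $\rho$, whatever their width, gain and input. In particular, one noise level stabilizes every network with orthogonal rows. We find the worst-case Lyapunov exponent up to constants in all regimes, and to exact first order for strong noise.
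\end{abstract}

\section{Introduction}

Injecting noise into the hidden states of a recurrent neural network (RNN) turns it into a stochastic differential equation (SDE) driven by the input. Lim, Erichson, Hodgkinson and Mahoney \cite{lim} developed this point of view for the drift $Ah+a(Wh+Ux+b)$. One benefit they identify is \emph{stochastic stabilization}: two copies of a network that receive the same input and the same noise may converge to each other, even if they would not do so without noise.

Their Theorem 3 bounds the exponential rate $\Lambda$ at which the two copies separate. Additive noise cancels in the difference of the copies, and in that case the bound reads
\begin{equation}\label{eq:old}
\Lambda\le\lambda_{\max}(A^{\sym})+L_a\|W\|,
\end{equation}
where $L_a$ is the Lipschitz constant of $a$. This is also the bound for the deterministic network \cite{erichson}. One expects to do better, since strong noise pushes neurons into saturation, where the activation is nearly flat.

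In this work, we determine how much better one can do. The answer depends on the directions of the rows of $W$. Neurons with parallel rows can pool their outputs and average the noise away. We show that this is the only way to resist noise, in the sense that a single number measuring the overlap of the rows determines the worst case.

\medskip\noindent\textbf{Contributions.} For continuous-time RNNs with additive noise of strength $\sigma$:
\begin{itemize}
\item we prove a stability bound in which the weights enter only through their redundancy $\rho$, with no dependence on the width, the size of the weights or the input (see Theorem \ref{thm:upper});
\item we construct $\tanh$ networks whose Lyapunov exponent is of order $\rho/\sigma^2$, and we show that the stability threshold given by \eqref{eq:old} is exact at every noise level (see Theorem \ref{thm:lower});
\item for $A=-\gamma I$, we show that the worst-case exponent is $-\gamma+\Theta(\sqrt{\rho\gamma}/\sigma+\rho/\sigma^2)$, and that the constant of the first correction tends to $2/\sqrt\pi$ for strong noise (see Theorem \ref{thm:worst}).
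\end{itemize}

\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $v^i$ for the $i$th entry of $v$, and $A^{\sym}=(A+A^T)/2$. An absolute constant is one that depends on no parameter of the problem.

\section{Related Work}

\textbf{Noise and Stability in RNNs.} The analysis in \cite{lim} uses the Lyapunov function method of \cite{mao}, in which any gain over \eqref{eq:old} comes from state-dependent noise.\footnote{That gain requires a lower bound on the radial component of the noise. The Frobenius lower bound assumed in Theorem 3 of \cite{lim} does not suffice: if $S$ is the planar rotation by a right angle and $B$ is scalar, then $\mathrm{d}h=sSh\dd B$ has $\Lambda=s^2/2$, whereas the theorem gives $-s^2/2$. The additive case \eqref{eq:old} is unaffected.} That additive noise suppresses chaos is known from mean-field calculations for infinitely wide networks with independent Gaussian weights, both in discrete time \cite{molgedey} and in continuous time \cite{schuecker}. Our upper bound holds for every finite weight matrix.

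\medskip\noindent\textbf{Synchronization and Regularization by Noise.} General criteria for synchronization by additive noise are given in \cite{fgs}. The principle that noise can replace a Lipschitz bound on the drift by a bound on its size is classical \cite{veretennikov,davie}. The closest quantitative results that we know are the synchronization rates of \cite{apr} in dimension one and the moment bounds of \cite{ling}, whose constants depend on the dimension. Such estimates use the size of the whole nonlinear drift, which is of order $\sqrt d$ for a network of width $d$. Dimension-free contraction rates for interacting diffusions are proved in \cite{eberle}, under a Lipschitz condition on the interaction and for two copies driven by different noise.

\medskip\noindent\textbf{Positive Lyapunov Exponents.} Positive exponents have been proved for randomly perturbed standard maps \cite{bxy}, for Pierrehumbert's alternating shears with random phases \cite{pierrehumbert,bcg}, and for the Hopf normal form with additive noise \cite{chemnitz}. Our examples realize Pierrehumbert's mechanism inside a $\tanh$ network, with the injected noise supplying the phases. The idea of suppressing noise by duplicating neurons goes back to von Neumann \cite{vonneumann}.

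\section{Noisy Recurrent Neural Networks and Their Redundancy}

We consider the continuous-time noisy RNN of \cite{lim} with additive noise,
\begin{equation}\label{eq:rnn}
\mathrm{d}h_t=\bigl(Ah_t+a(Wh_t+u_t)\bigr)\dd t+\sigma\dd B_t,\qquad h_t\in\RR^d.
\end{equation}
Here $A,W\in\RR^{d\times d}$, $\sigma>0$, and $B$ is a standard $d$-dimensional Brownian motion. The input $u_t=Ux_t+b$ is any continuous deterministic function on $[0,\infty)$. The activation acts entrywise and satisfies the following condition.

\begin{ass}\label{ass:a}
The function $a:\RR\to[-1,1]$ is non-decreasing and continuously differentiable, with bounded derivative.
\end{ass}

By a \emph{leaky $\tanh$ network} we mean the case $a=\tanh$ and $A=-\gamma I$ with $\gamma>0$.

Fix $h_0\in\RR^d$ and $\epsilon_0\neq0$. Let $h_t'$ solve \eqref{eq:rnn} from $h_0+\epsilon_0$ with the same input and noise, and put $\epsilon_t=h_t'-h_t$ and $\Phi_t=\partial h_t/\partial h_0$. We use two exponents:
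\[
\Lambda=\limsup_{t\to\infty}\frac1t\log\|\epsilon_t\|,\qquad
\lambda=\limsup_{t\to\infty}\frac1t\log\|\Phi_t\epsilon_0\|.
\]
Following \cite{lim}, the network is \emph{stable} if $\Lambda<0$ almost surely for all $h_0,\epsilon_0$. In a leaky $\tanh$ network $\epsilon_t$ is bounded, so $\Lambda\le0$ always, and chaos is measured by $\lambda$.

\begin{defn}[Redundancy]
Let $w_1^T,\dots,w_d^T$ be the rows of $W$. Put $\hat w_i=w_i/\|w_i\|$, with $\hat w_i=0$ if $w_i=0$, and let $\hat W$ have rows $\hat w_i^T$. The redundancy of $W$ is
\[
\rho(W)=\|\hat W\|^2=\max_{\|v\|=1}\sum_{i=1}^d(\hat w_i^Tv)^2 .
\]
\end{defn}

Thus $\rho(W)$ counts how many neurons read the most heavily read direction. For $W\ne0$ it lies in $[1,d]$, and it is unchanged when rows are rescaled. It equals $1$ if the rows are orthogonal, and it never exceeds the squared condition number of $W$. For i.i.d.\ centered Gaussian entries it tends to $4$ in probability as $d\to\infty$.

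\section{Stabilization at Every Width and Gain}

Our first main result replaces the term $L_a\|W\|$ in \eqref{eq:old} by one that decays with the noise. All proofs are in the Supplementary Material (\textbf{SM}).

\begin{thm}[Stabilization by additive noise]\label{thm:upper}
Suppose that Assumption \ref{ass:a} holds. Let $\rho=\rho(W)$ and
\begin{equation}\label{eq:new}
\Lambda_0=\lambda_{\max}(A^{\sym})+300\,\frac{\sqrt{\rho\|A\|}}{\sigma}+3\cdot10^5\,\frac{\rho}{\sigma^2}.
\end{equation}
Then, for every input, all $h_0,\epsilon_0$ and all $t\ge0$,
\[
(\EE\|\epsilon_t\|^2)^{1/2}\le2e^{\Lambda_0t}\|\epsilon_0\|,\qquad
(\EE\|\Phi_t\epsilon_0\|^2)^{1/2}\le2e^{\Lambda_0t}\|\epsilon_0\|.
\]
Moreover, $\Lambda\le\Lambda_0$ and $\lambda\le\Lambda_0$ almost surely.
\end{thm}

We have not optimized the constants. For $A=-\gamma I$, the theorem gives stability whenever
\begin{equation}\label{eq:threshold}
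\sigma\ge10^3\sqrt{\rho(W)/\gamma}.
\end{equation}
For orthogonal or well-conditioned weights this noise level does not grow with the width. It is also independent of the steepness of the activation, which may be arbitrarily close to a step function.

The stability is due to the noise alone. If the noise is removed at inference time, as proposed in \cite{lim}, then the leaky $\tanh$ network with $W=gI$, $u=0$ and $h_0=0$ has $\lambda=g-\gamma$, which is arbitrarily large.

\begin{rmk}\label{rmk:G}
For the drift $Ah+Ga(Wh+u)$, the same proof gives Theorem \ref{thm:upper} with $\rho=\|G\|^2\rho(W)$. In particular, the model $\mathrm{d}h=(-h+G\tanh h)\dd t+\sigma\dd B$ of \cite{schuecker} is stable for \emph{every} coupling matrix $G$ once $\sigma\ge10^3\|G\|$.
\end{rmk}

The proof combines two estimates. If no neuron spends much time near its threshold, then perturbations propagate weakly. If perturbations propagate weakly, then the network cannot cancel a shift of the noise, and so it cannot hold a neuron near its threshold. An induction over time scales closes this loop, starting from a scale that depends on the gain and ending at one that does not.

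\section{Networks That Noise Cannot Stabilize}

We now turn to lower bounds. We call a network \emph{chaotic at rate $r>0$} if there is a subspace $E\subset\RR^d$ of codimension two such that, for all $h_0$ and all $\epsilon_0\notin E$, almost surely
\[
\liminf_{t\to\infty}\frac1t\log\|\Phi_t\epsilon_0\|\ge r
\qquad\text{and}\qquad
\limsup_{t\to\infty}\|\epsilon_t\|>0 .
\]
Such a network is not stable.

\begin{thm}[Chaos under strong noise]\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all $\sigma,\gamma>0$.
\begin{enumerate}
\item[(a)] For every integer $k\ge\sigma^2\gamma/c$, there is a leaky $\tanh$ network of width $6k$, with a periodic input and $\rho(W)=3k$, that is chaotic at rate $ck/(2\sigma^2)$.
\item[(b)] For every $L>\gamma$, there is a leaky $\tanh$ network, with a periodic input and $\|W\|\le L$, that is chaotic at some positive rate.
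\end{enumerate}
\end{thm}

Part (a) shows that \eqref{eq:threshold} is optimal up to its constant. Part (b) concerns the bound \eqref{eq:old}, which guarantees stability for $\|W\|<\gamma$. No larger threshold on $\|W\|$ is valid at all widths, however strong the noise is. Any improvement of that criterion must therefore use more information about the network, as Theorem \ref{thm:upper} does.

\section{The Worst-Case Lyapunov Exponent}

Let $\lambda^*(\rho,\gamma,\sigma)$ be the least number that bounds $\lambda$ almost surely for all leaky $\tanh$ networks with leak rate $\gamma$, noise $\sigma$ and $\rho(W)\le\rho$. The width, the input, $h_0$ and $\epsilon_0$ are arbitrary.

\begin{thm}[Worst-case exponent]\label{thm:worst}
Let $\rho\ge3$ be an integer and put $\kappa=\rho/(\sigma^2\gamma)$. There are absolute constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:two}
c_1(\sqrt\kappa+\kappa)\le1+\frac{\lambda^*}{\gamma}\le c_2(\sqrt\kappa+\kappa).
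\end{equation}
Moreover, uniformly in $\rho,\gamma,\sigma$,
\begin{equation}\label{eq:sharp}
1+\frac{\lambda^*}{\gamma}=\Bigl(\frac{2}{\sqrt\pi}+o(1)\Bigr)\sqrt\kappa\qquad\text{as }\kappa\to0 .
\end{equation}
\end{thm}

Hence both correction terms in \eqref{eq:new} are needed. For strong noise, the worst case is approached by $\rho$ identical neurons of large gain that excite one another. For weak noise, it is attained up to a constant by the networks of Theorem \ref{thm:lower}(a).

\section{Conclusion}

Additive noise does not improve the spectral-norm criterion for the stability of an RNN. It gives a different criterion, in terms of the redundancy of the weights, and for leaky networks this criterion is optimal up to a constant.

Several questions remain. Our lower bounds concern the worst network of a given redundancy, and a particular network may need less noise. They also use $A=-\gamma I$, and we do not know whether the dependence of \eqref{eq:new} on $\|A\|$ is needed when $A$ has a large antisymmetric part. Finally, we have not treated multiplicative noise or a fixed Euler--Maruyama step. In discrete time, mean-field theory predicts a threshold that does depend on the steepness of the activation \cite{molgedey}.

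\newpage
\begin{center}{\Large\bf Supplementary Material (SM)}\end{center}
\appendix

\section{Notation and Background}\label{sec:notation}

For each Brownian path, $h_t-\sigma B_t$ solves an ODE whose right-hand side is continuously differentiable and globally Lipschitz in the state. The solution is therefore differentiable in the initial state and along $C^1$ shifts of the path. On finite time intervals these derivatives are bounded by deterministic constants. We write $(\cF_t)$ for the Brownian filtration.

Fix $A,W,a,\sigma$, and let $\rho>0$ be any upper bound for $\rho(W)$. (Theorem \ref{thm:upper} is trivial if $W=0$.) Define
\[
g^i_t=\|w_i\|\,a'(w_i^Th_t+u^i_t)\ge0,\qquad \ell^i_t=\int_0^tg^i_s\dd s .
\]
The Jacobian of the drift is $A+\diag(g_t)\hat W$. The central quantity is
\[
K(T)=\sup\frac{\EE\,\ell^i_t}{\sqrt t},
\]
where the supremum is over all $i$, all $t\in(0,T]$, all initial states and all inputs. Since $g$ is bounded, $K(T)$ is finite and tends to $0$ as $T\to0$. The Markov property gives
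\begin{equation}\label{eq:markov}
\EE[\ell^i_t-\ell^i_s\mid\cF_s]\le K(T)\sqrt{t-s}\qquad(0\le t-s\le T).
\end{equation}
Splitting an interval into $n$ equal parts then gives
\begin{equation}\label{eq:doubling}
K(nT)\le\sqrt n\,K(T).
\end{equation}
We also put
\[
\beta(T)=8e^{\|A\|T}K(T)\sqrt T,\qquad\theta(T)=\sqrt\rho\,\beta(T).
\]
The functions $K,\beta,\theta$ are non-decreasing, and we omit their argument when $T$ is fixed. For a bounded continuous adapted $\RR^d$-valued process $q$ on $[0,T]$, let
\[
\tn{q}^2=\sum_{i=1}^d\EE\sup_{t\le T}|q^i_t|^2,\qquad
(\cR q)_t=\int_0^te^{(t-s)A}\diag(g_s)\,q_s\dd s .
\]

\noindent\textbf{Organizational Details.} Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:worst} prove Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:worst}. Section \ref{sec:lower} can be read independently of the others.

\section{Stabilization by Additive Noise: Proof of Theorem \ref{thm:upper}}\label{sec:upper}

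\subsection{Propagation of Perturbations}

The norm $\tn{\cdot}$ takes a supremum in each coordinate separately, so the action of a matrix on it is not controlled by the spectral norm. We pass through a Hilbert norm, as in the factorization method of \cite{dkz}. For a bounded scalar or vector function $m$ on $[0,T]$, let
\[
[m]=\Bigl\|\,t\mapsto\int_0^t(t-s)^{-2/3}m_s\dd s\,\Bigr\|_{L^2(0,T)} .
\]
The convolution of $t^{-1/3}$ with $t^{-2/3}$ is the constant $2\pi/\sqrt3$. By the Cauchy--Schwarz inequality, for scalar $m$,
\begin{equation}\label{eq:embed}
\sup_{t\le T}\Bigl|\int_0^tm_s\dd s\Bigr|\le\frac{\sqrt3}{2\pi}\,(3T^{1/3})^{1/2}\,[m]=\frac{3}{2\pi}T^{1/6}[m].
\end{equation}
Also, $|m|\le m'$ implies $[m]\le[m']$. Finally, $\int_0^\infty y^{-2/3}(1+y)^{-2/3}\dd y\le6$, so expanding the square gives, for $m\ge0$,
\begin{equation}\label{eq:energy}
[m]^2\le12\int_0^Tm_s\int_s^T(t-s)^{-1/3}m_t\dd t\dd s .
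\end{equation}

The next lemma is a variant of Garsia's inequality for increasing processes \cite{garsia}. It assumes no independence between $q$ and $g$.

\begin{lem}\label{lem:garsia}
Let $q$ be a bounded continuous adapted scalar process, and let $Q_t=\sup_{s\le t}|q_s|$. For each $i$,
\[
\EE\int_0^T|q_t|\,g^i_t\dd t\le K\sqrt T\,\EE Q_T,\qquad
\bigl(\EE\,[qg^i]^2\bigr)^{1/2}\le6(1+\sqrt3)KT^{1/3}\bigl(\EE Q_T^2\bigr)^{1/2}.
\]
\end{lem}

\begin{proof}
We drop the index $i$. By monotonicity we may replace $q$ by $Q$. Take a partition $0=t_0<\dots<t_n=T$, and put $\Delta_0=Q_0$ and $\Delta_j=Q_{t_j}-Q_{t_{j-1}}$. The step process $\sum_j\Delta_j1_{[t_j,T]}$ converges uniformly and boundedly to $Q$ as the mesh tends to zero, so it suffices to treat this process. Each $\Delta_j$ is non-negative and $\cF_{t_j}$-measurable. Hence \eqref{eq:markov} gives $\EE\sum_j\Delta_j(\ell_T-\ell_{t_j})\le K\sqrt T\,\EE Q_T$, which is the first claim.

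For the second claim, integration by parts gives
\[
\int_s^T(t-s)^{-1/3}g_t\dd t=\frac{\ell_T-\ell_s}{(T-s)^{1/3}}+\frac13\int_s^T\frac{\ell_t-\ell_s}{(t-s)^{4/3}}\dd t .
\]
By \eqref{eq:markov}, its conditional expectation given $\cF_s$ is at most $3KT^{1/6}$. Put $N_j=[g1_{[t_j,T]}]$ and $C=6KT^{1/3}$. Then \eqref{eq:energy} and \eqref{eq:markov} yield $\EE(N_j^2\mid\cF_{t_j})\le C^2$.

By the triangle inequality it remains to bound $S=\sum_j\Delta_jN_j$. For $l\le j$, let $N_{lj}=[g1_{[t_l,t_j)}]$, so that $N_{lj}\le N_l\le N_j+N_{lj}$. The variable $S_j=\sum_{l\le j}\Delta_lN_{lj}$ is $\cF_{t_j}$-measurable and at most $S$. We have
\[
S^2\le2\sum_j\Delta_jN_j\sum_{l\le j}\Delta_lN_l\le2\sum_j\Delta_jQ_{t_j}N_j^2+2\sum_j\Delta_jS_jN_j .
\]
Conditioning the $j$th terms on $\cF_{t_j}$ gives $\EE S^2\le2C^2\EE Q_T^2+2C\,\EE(Q_TS)$. Since $S$ is bounded, the Cauchy--Schwarz inequality now gives $(\EE S^2)^{1/2}\le(1+\sqrt3)C(\EE Q_T^2)^{1/2}$.
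\end{proof}

\begin{lem}\label{lem:operator}
For every deterministic matrix $P$, we have $\tn{P\cR q}\le\beta\,\|P\|\,\tn{q}$.
\end{lem}

\begin{proof}
Let $r=\cR q$ and $m=\diag(g)q$. Then $\dot r_t=m_t+\int_0^tAe^{(t-s)A}m_s\dd s$. This convolution commutes with convolution by $t^{-2/3}$, so Young's inequality gives $[\dot r]\le e^{\|A\|T}[m]$. Applying \eqref{eq:embed} to each coordinate of $P\dot r$,
\[
\sum_i\sup_{t\le T}|(Pr_t)^i|^2\le\Bigl(\frac3{2\pi}\Bigr)^2T^{1/3}[P\dot r]^2
\le\Bigl(\frac3{2\pi}\Bigr)^2T^{1/3}\|P\|^2e^{2\|A\|T}\sum_i[q^ig^i]^2 .
\]
Take expectations, apply Lemma \ref{lem:garsia}, and note that $\frac3{2\pi}\cdot6(1+\sqrt3)<8$.
\end{proof}

We use Lemma \ref{lem:operator} as follows. Given a deterministic vector $v_0$ and a continuous deterministic function $f$, let $v$ and $\bar v$ solve
\begin{equation}\label{eq:variation}
\dot v_t=Av_t+\diag(g_t)\hat Wv_t+f_t,\qquad\dot{\bar v}_t=A\bar v_t+f_t,\qquad\bar v_0=v_0 .
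\end{equation}
Then $r=v-\bar v$ equals $\cR\hat Wv$, so $\tn{\hat Wr}\le\theta\tn{\hat Wv}$. If $\theta\le1/2$, it follows that $\tn{\hat Wv}\le2\tn{\hat W\bar v}$, and hence
\begin{equation}\label{eq:remainder}
\tn{r}\le2\beta\,\tn{\hat W\bar v},\qquad\tn{\hat Wr}\le2\theta\,\tn{\hat W\bar v}.
\end{equation}

\subsection{Time Spent Near the Threshold}

The converse estimate uses integration by parts on Wiener space, in the manner of \cite{bismut}.

\begin{lem}\label{lem:ibp}
Suppose that $\theta(T)\le1/2$ and $w_i\ne0$. Let $\varphi\in C^1([0,T])$ be strictly increasing with $\varphi(0)=0$, and put $f_t=\varphi'(t)\hat w_i-\varphi(t)A\hat w_i$. Then, for $0<s<T$,
\[
\EE(\ell^i_T-\ell^i_s)\le\sqrt{\frac2\pi}\,\frac1\sigma\int_s^T\frac{\|f\|_{L^2(0,t)}}{\varphi(t)}\dd t+2\theta K\sqrt T\,\frac{\varphi(T)}{\varphi(s)} .
\]
\end{lem}

\begin{proof}
Let $h^\delta$ be the solution driven by $B_t+\delta\sigma^{-1}\int_0^tf_\tau\dd\tau$. Its derivative $v$ at $\delta=0$ solves \eqref{eq:variation} with $v_0=0$, and $\bar v_t=\varphi(t)\hat w_i$. Put $\zeta_t=\sigma^{-1}\int_0^tf_\tau^T\dd B_\tau$. The Cameron--Martin formula gives
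\[
\EE\,a(w_i^Th^\delta_t+u^i_t)=\EE\Bigl(a(w_i^Th_t+u^i_t)\exp\bigl(\delta\zeta_t-\tfrac12\delta^2\EE\zeta_t^2\bigr)\Bigr).
\]
Differentiating at $\delta=0$ and using $|a|\le1$,
\[
\EE\bigl(g^i_t\,\hat w_i^Tv_t\bigr)\le\EE|\zeta_t|=\sqrt{2/\pi}\,\sigma^{-1}\|f\|_{L^2(0,t)} .
\]
Substitute $\hat w_i^Tv_t=\varphi(t)+\hat w_i^Tr_t$, divide by $\varphi(t)$, and integrate over $[s,T]$. By Lemma \ref{lem:garsia}, the term containing $r$ contributes at most
\[
\frac1{\varphi(s)}\EE\int_0^T\|r_t\|\,g^i_t\dd t\le\frac{K\sqrt T}{\varphi(s)}\,\tn{r}.
\]
Finally, $\tn{\hat W\bar v}\le\sqrt\rho\,\varphi(T)$, so \eqref{eq:remainder} gives $\tn{r}\le2\theta\varphi(T)$.
\end{proof}

\begin{lem}\label{lem:bootstrap}
Let $T_*=\min\bigl\{\frac1{4\|A\|},\frac{\sigma^2}{2000^2\rho}\bigr\}$. Then $K(T_*)\le4/\sigma$.
\end{lem}

\begin{proof}
The bound $K(2^{-n}T_*)\le4/\sigma$ holds for large $n$. It therefore suffices to show that if $T\le T_*$ and $K(T/2)\le4/\sigma$, then $K(T)\le4/\sigma$.

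By \eqref{eq:doubling}, $K(T)\le4\sqrt2/\sigma$, and so $\theta(T)\le32\sqrt2\,e^{1/4}/2000<1/32$. For $t\le T$, apply Lemma \ref{lem:ibp} on $[0,t]$, with $\varphi$ the identity and $s=t/4$. Here $\|f_\tau\|\le5/4$ for all $\tau\le t$, and $\frac54\sqrt{2/\pi}<1$. We obtain
\[
\EE\,\ell^i_t\le\EE\,\ell^i_{t/4}+\frac{\sqrt t}\sigma+8\theta(T)K(T)\sqrt t\le\Bigl(\frac{K(T)}2+\frac1\sigma+\frac{K(T)}4\Bigr)\sqrt t .
\]
This also holds if $w_i=0$. Taking the supremum gives $K(T)\le\frac34K(T)+1/\sigma$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $f=0$ and $\|v_0\|=1$ in \eqref{eq:variation}, so that $v_t=\Phi_tv_0$ and $\bar v_t=e^{tA}v_0$. For any $T$, Minkowski's inequality gives
\begin{equation}\label{eq:free}
\tn{\hat W\bar v}\le\|\hat Wv_0\|+\int_0^T\|\hat WAe^{tA}v_0\|\dd t\le\sqrt\rho\,e^{\|A\|T}.
\end{equation}
Now let $T\le T_*$ and $\mu=\lambda_{\max}(A^{\sym})$, so that $|\mu|T\le1/4$. By Lemma \ref{lem:bootstrap}, $\theta\le32e^{1/4}\sqrt{\rho T}/\sigma<1/2$. By \eqref{eq:remainder} and \eqref{eq:free},
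\[
(\EE\|\Phi_Tv_0\|^2)^{1/2}\le e^{\mu T}+2e^{1/4}\theta\le e^{\mu T}\bigl(1+140\sqrt{\rho T}/\sigma\bigr).
\]
This holds for all initial states and inputs. The vector $\epsilon_T$ is the average of $\Phi_T\epsilon_0$ over initial states on the segment from $h_0$ to $h_0+\epsilon_0$, so the same bound holds for $\epsilon_T/\|\epsilon_0\|$.

Split $[0,t]$ into intervals of length $T_*$ and one shorter interval, and use the Markov property. Both moment bounds follow, because $1+140/2000<2$ and
\[
\frac{140\sqrt\rho}{\sigma\sqrt{T_*}}=\max\Bigl\{280\frac{\sqrt{\rho\|A\|}}\sigma,\ 2.8\cdot10^5\frac\rho{\sigma^2}\Bigr\}\le\Lambda_0-\mu .
\]
Chebyshev's inequality and the Borel--Cantelli lemma give the almost sure bounds along integer times. Between integer times the growth is bounded by a deterministic constant.
\end{proof}

For Remark \ref{rmk:G}, replace $\diag(g)$ by $G\diag(g)$ in $\cR$ and in \eqref{eq:variation}. This multiplies $\beta$ and $\theta$ by $\|G\|$. The rest of the proof is unchanged, with $\|G\|^2\rho$ in place of $\rho$ in $T_*$ and $\Lambda_0$.

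\section{Chaotic Networks: Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We first construct a chaotic planar SDE, and then realize it as a projection of a network.

\subsection{A Planar System}

\noindent\textbf{Shears.} For $n\ge1$, let
\[
f_n(y)=\frac12\int_{-2\pi n}^{2\pi n}\tanh(y+s)\cos s\dd s=-\frac12\int_{-2\pi n}^{2\pi n}\sech^2(y+s)\sin s\dd s .
\]
Then $|f_n|\le1$ and $|f_n'|\le1$. As $n\to\infty$, $f_n\to c_0\sin$ in $C^1$ on compact sets, where
\[
c_0=\frac12\int_\RR\sech^2(s)\cos s\dd s=\frac{\pi}{2\sinh(\pi/2)}>\frac12 .
\]
Put $J=e^{50}$, $S_n=Jf_n/c_0$ and $S_\infty=J\sin$. For $n\le\infty$, let $F_n:\RR^2\to\RR^2$ be the shear $y^1\mapsto y^1+S_n(y^2)$ followed by the shear $y^2\mapsto y^2+S_n(y^1)$. For all $n$ and $y$,
\begin{equation}\label{eq:Fn}
\|F_n(y)-y\|\le3J,\qquad\|F_n'(y)^{\pm1}\|\le(1+2J)^2 .
\end{equation}

\noindent\textbf{Inputs.} Let $p^-:[0,1]\to\RR$ be piecewise linear, with values $0,-2\pi n,2\pi n,0$ at $0,\frac13,\frac23,1$. Let $p^+=p^-$ on the outer thirds, and define $p^+$ on the middle third by $p^++\frac12\sin p^+=p^-$. Both functions are continuous, and a change of variables gives
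\[
\int_0^1\bigl(\tanh(y+p^+(s))-\tanh(y+p^-(s))\bigr)\dd s=\frac{f_n(y)}{12\pi n}.
\]
Put $D=12\pi nJ/c_0$. For $M\ge2D$, let $\tau=D/M$ and $T_0=1+2\tau\le2$. For $j=1,2$, call $I_j=[1+(j-1)\tau,1+j\tau]$ the $j$th \emph{window}. Let $p_j^\pm$ be the $T_0$-periodic functions that equal $p^\pm$, rescaled in time, on $I_j$ and vanish on the rest of $[0,T_0]$. Define
\[
b_j(t,y)=M\tanh(y+p_j^+(t))-M\tanh(y+p_j^-(t)).
\]
Within a period, $b_j$ vanishes outside $I_j$, and
\begin{equation}\label{eq:kick}
\int_{I_j}b_j(t,y)\dd t=S_n(y).
\end{equation}

\noindent\textbf{The SDE.} We consider
\begin{equation}\label{eq:planar}
\begin{aligned}
\mathrm{d}z^1_t&=\bigl(-\psi(z^1_t)+b_1(t,z^2_t)\bigr)\dd t+\mathrm{d}B^1_t,\\
\mathrm{d}z^2_t&=\bigl(-\psi(z^2_t)+b_2(t,z^1_t)\bigr)\dd t+\mathrm{d}B^2_t .
\end{aligned}
\end{equation}
We call $\psi$ \emph{admissible} if
\[
\psi(y)=\eta y+M\tanh(y/M)+\chi(y),
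\]
where $0<\eta\le1$ and $\chi$ is an odd $C^2$ function, with bounded first and second derivatives, such that $0\le\chi'(y)\le\eta y^2/M$.

Let $Z(z)$ be the solution at time $T_0$ started from $z$. For a unit vector $v$, put
\[
\Gamma(z,v)=\EE\log\|Z'(z)v\|+J^{-2}\bigl(\|z\|^2-\EE\|Z(z)\|^2\bigr).
\]
The next lemma says that each period, on average, either stretches tangent vectors or moves the state towards the origin.

\begin{lem}\label{lem:drift}
There are absolute constants $n$ and $M$ such that $\Gamma(z,v)\ge1$ for all admissible $\psi$, all $z\in\RR^2$ and all unit vectors $v$.
\end{lem}

\begin{proof}
Let
\[
Y=e^{-(1+\eta)}z+\int_0^1e^{-(1+\eta)(1-s)}\dd B_s .
\]
Its coordinates are independent Gaussians with variance in $[0.24,0.5]$.

\emph{Step 1: sinusoidal shears stretch.} Let $X$ be a Gaussian with variance at least $0.24$. By unimodality, the density of $X$ modulo $2\pi$ is at most $\frac1{2\pi}+(0.48\pi)^{-1/2}\le\frac7{2\pi}$. Let $\alpha,\alpha'$ be real with $m=\max(|\alpha|,|\alpha'|)>0$. The mean of $\log|\alpha+\alpha'\cos x|$ over a period is $\log(|\alpha'|/2)$ if $|\alpha|\le|\alpha'|$, and $\log\bigl((|\alpha|+\sqrt{\alpha^2-\alpha'^2})/2\bigr)$ otherwise. So the non-negative function $\log(2m/|\alpha+\alpha'\cos x|)$ has mean at most $\log4$, and
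\begin{equation}\label{eq:logcos}
\EE\log|\alpha+\alpha'\cos X|\ge\log(2m)-7\log4\ge\log m-10 .
\end{equation}
The vector $\tilde v=F_\infty'(Y)v$ has entries
\[
\tilde v^1=v^1+Jv^2\cos Y^2,\qquad\tilde v^2=v^2+J\tilde v^1\cos(Y^1+J\sin Y^2).
\]
Apply \eqref{eq:logcos} to $\tilde v^2$ conditionally on $Y^2$, and then to $\tilde v^1$. This gives
\begin{equation}\label{eq:ideal}
\EE\log\|F_\infty'(Y)v\|\ge\log J+\EE\log|\tilde v^1|-10\ge50-20-\log\sqrt2\ge29 .
\end{equation}

\emph{Step 2: choice of $n$.} Define $\Gamma_n$ like $\Gamma$, with $F_n(Y)$ in place of $Z(z)$ and $e^{-(1+\eta)}F_n'(Y)$ in place of $Z'(z)$. By \eqref{eq:Fn}, $\EE\|F_n(Y)\|^2\le\frac12\|z\|^2+20J^2$. Hence
\[
\Gamma_n(z,v)\ge\EE\log\|F_n'(Y)v\|+\frac{\|z\|^2}{2J^2}-22 .
\]
The first term is at least $-2\log(1+2J)$, so $\Gamma_n\ge2$ outside a ball that does not depend on $n$ or $\eta$. For $z$ in this ball the laws of $Y$ are tight. The functions $\log\|F_n'(y)v\|$ are uniformly bounded and converge locally uniformly. So the first term converges to the left side of \eqref{eq:ideal}, uniformly in $v$, $\eta$ and $z$ in the ball. We fix $n$ such that $\Gamma_n\ge2$ everywhere. This also fixes $D$.

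\emph{Step 3: large initial states.} Assume $M\ge\max(2D,16J^2)$. Let $\xi_t$ solve $\dot\xi^j=-\psi(\xi^j)$ with $\xi_0=z$. Since $\psi$ is increasing, the term $-\psi(z^j_t)+\psi(\xi^j_t)$ pushes $z^j_t-\xi^j_t$ towards zero. Integrating from the last zero of this difference gives
\begin{equation}\label{eq:Xi}
\sup_{t\le T_0}\|z_t-\xi_t\|\le\Xi:=4D+4\sup_{t\le2}\|B_t\| .
\end{equation}
Since $\tanh y\ge\frac34\min(y,1)$ for $y\ge0$, we have
\[
\frac{\mathrm{d}}{\mathrm{d}t}\|\xi_t\|\le-\eta\|\xi_t\|-\frac38\min(\|\xi_t\|,M).
\]
Distinguishing whether or not $\|\xi_1\|\le\|z\|/2$, we obtain
\begin{equation}\label{eq:inward}
\|\xi_{T_0}\|\le e^{-\eta}\|z\|,\qquad\|\xi_{T_0}\|\le\|z\|-\tfrac16\min(\|z\|,M).
\end{equation}
Averaging these two bounds gives
\[
\|z\|^2-\|\xi_{T_0}\|^2\ge\tfrac14\eta\|z\|^2+\tfrac1{12}\|z\|\min(\|z\|,M).
\]
Along the path, the Jacobian of the drift has norm at most $2+\eta(\|z\|+\Xi)^2/M$, plus $M$ during the windows. Therefore
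\begin{equation}\label{eq:loss}
\bigl|\log\|Z'(z)v\|\bigr|\le4+2D+4\Xi^2+4\eta\|z\|^2/M .
\end{equation}
Since $4/M\le1/(4J^2)$, these estimates combine to give
\[
\Gamma(z,v)\ge J^{-2}\|z\|\Bigl(\tfrac1{12}\min(\|z\|,M)-2\EE\,\Xi\Bigr)-\bigl(4+2D+5\EE\,\Xi^2\bigr).
\]
Hence there is $R$, independent of $M$ and $\psi$, such that $\Gamma\ge1$ whenever $\|z\|\ge R$ and $M\ge R$.

\emph{Step 4: choice of $M$.} Fix a Brownian path and let $M\to\infty$. All limits in this step are uniform over $\|z\|\le R$, unit $v$ and admissible $\psi$. By \eqref{eq:Xi} and the bound on the Jacobian, the path $z_t$ and the tangent vector $v_t=(\partial z_t/\partial z)v$ stay in a bounded set independent of $M$. On bounded sets, $\psi(y)-(1+\eta)y\to0$ in $C^1$. By Gronwall's inequality, at time $1$ we have $z_1=Y+o(1)$ and $v_1=e^{-(1+\eta)}v+o(1)$.

The windows have length $\tau\to0$. During them, the noise and $\psi$ contribute $o(1)$ to $z_t$ and $v_t$. In particular, $z^2_t$ and $v^2_t$ change by $o(1)$ during $I_1$. Since $M\tau=D$ is fixed, \eqref{eq:kick} and its derivative in $y$ show that the increments of $z^1$ and $v^1$ over $I_1$ are $S_n(z^2_1)+o(1)$ and $S_n'(z^2_1)v^2_1+o(1)$. The same argument applies to $I_2$ with the coordinates exchanged. Thus
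\[
Z(z)=F_n(Y)+o(1),\qquad Z'(z)v=e^{-(1+\eta)}F_n'(Y)v+o(1).
\]
By \eqref{eq:Fn}, \eqref{eq:Xi}, \eqref{eq:loss} and dominated convergence, $\Gamma-\Gamma_n\to0$ uniformly for $\|z\|\le R$. Any sufficiently large $M$ proves the lemma.
\end{proof}

From now on, $n$ and $M$ are fixed as in Lemma \ref{lem:drift}.

\begin{prop}\label{prop:planar}
Let $\psi$ be admissible. For every initial state of \eqref{eq:planar} and every non-zero initial tangent vector, $\liminf_{t\to\infty}t^{-1}\log\|v_t\|\ge1/2$ almost surely. Two solutions with distinct initial states and the same noise almost surely do not converge to each other.
\end{prop}

\begin{proof}
In this proof a subscript $m$ refers to time $mT_0$. By \eqref{eq:Xi} and \eqref{eq:inward}, $\|z_{m+1}\|\le e^{-\eta}\|z_m\|+\Xi_m$, where each $\Xi_m$ has the law of $\Xi$. So $\sup_m\EE\|z_m\|^4<\infty$. The drift is globally Lipschitz, and hence the increments of
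\[
H_m=\log\|v_m\|-J^{-2}\|z_m\|^2
\]
are bounded in $L^2$. By Lemma \ref{lem:drift}, their conditional means are at least $1$. The strong law for martingales gives $\liminf H_m/m\ge1$ almost surely. The first claim follows, since $\log\|v_m\|\ge H_m$, $T_0\le2$, and $\log\|v_t\|$ changes by a bounded amount within a period.

The drift also has bounded second derivatives. Thus $Z''$ and $(Z')^{-1}$ are bounded by deterministic constants, and there is a deterministic $\delta>0$ such that
\[
\log\|Z(z+e)-Z(z)\|\ge\log\|Z'(z)e\|-\tfrac12\qquad(z\in\RR^2,\ 0<\|e\|\le\delta).
\]
Let $e_m\neq0$ be the difference of the two solutions, and put $\tilde H_m=\log\|e_m\|-J^{-2}\|z_m\|^2$. Its increments are bounded in $L^2$, and their conditional mean is at least $1/2$ when $\|e_m\|\le\delta$. On the event that $\|e_m\|\le\delta$ for all large $m$, the strong law gives $\tilde H_m\to\infty$ almost surely. But on that event $\tilde H_m\le\log\delta$ for large $m$. The event therefore has probability zero.
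\end{proof}

\subsection{Realization as a Network}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For integers $k\ge1$ and $m\ge0$, take two groups $G_1,G_2$ of $3k+m$ neurons each. Put
\[
\nu=\frac{k^2}{M^2\sigma^2(3k+m)},\qquad\alpha=\frac{M\nu}k,\qquad s^j=\alpha\sum_{i\in G_j}h^i,
\]
so that $(3k+m)\alpha^2\sigma^2=\nu$. Let $N>0$ be a parameter. We specify $W$ and $u$ by giving the entries of $Wh+u_t$. In $G_1$,
\begin{itemize}
\item $k$ neurons receive $s^2+p_1^+(\nu t)$, and $k$ neurons receive $-s^2-p_1^-(\nu t)$;
\item $k$ neurons receive $-s^1/M$;
\item $m$ neurons receive $s^1/N$.
\end{itemize}
The group $G_2$ is defined in the same way with the indices $1$ and $2$ exchanged.

Summing \eqref{eq:rnn} over each group shows that $z_t=s_{t/\nu}$ solves \eqref{eq:planar}, for a standard planar Brownian motion and
\[
\psi(y)=\frac\gamma\nu\,y+M\tanh(y/M)-\frac{Mm}k\tanh(y/N).
\]
If $\psi$ is admissible, Proposition \ref{prop:planar} shows that the network is chaotic at rate $\nu/2$. The exceptional subspace $E$ is the kernel of $h\mapsto(s^1,s^2)$.

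Each row of $W$ is a multiple of the indicator vector of $G_1$ or of $G_2$. These two vectors are orthogonal, and $3k+m$ rows are parallel to each. Hence
\begin{equation}\label{eq:Wnorm}
\rho(W)=3k+m,\qquad\|W\|^2=(3k+m)\,\alpha^2\Bigl(2k+\frac k{M^2}+\frac m{N^2}\Bigr).
\end{equation}

(a) Take $m=0$ and $c=1/(3M^2)$. Then $\nu=ck/\sigma^2\ge\gamma$, so $\psi$ is admissible with $\eta=\gamma/\nu$ and $\chi=0$.

(b) Here the $m$ extra neurons cancel most of the leak. Fix $\sigma$ and $\gamma$, take $m=\lceil k^{7/2}\rceil$, and let $k\to\infty$. Then $\nu\asymp k^{-3/2}$. For large $k$, define $N$ by
\[
\frac{Mm}{kN}=\frac\gamma\nu-1,
\]
so that $N\asymp k$. Then $\psi(y)=y+M\tanh(y/M)+\chi(y)$, where
\[
\chi(y)=\Bigl(\frac\gamma\nu-1\Bigr)\bigl(y-N\tanh(y/N)\bigr),\qquad
0\le\chi'(y)\le\frac{\gamma}{\nu N^2}\,y^2=O(k^{-1/2})\,y^2 .
\]
Thus $\psi$ is admissible with $\eta=1$ for large $k$. Since $\alpha m/N=\gamma-\nu$, \eqref{eq:Wnorm} gives
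\[
\|W\|^2\le\frac{3k\nu}{\sigma^2}+\Bigl(1+\frac{3k}m\Bigr)(\gamma-\nu)^2\longrightarrow\gamma^2 .
\]
So $\|W\|\le L$ for large $k$.
\end{proof}

\section{The Worst-Case Exponent: Proof of Theorem \ref{thm:worst}}\label{sec:worst}

We need one more example and a refinement of Theorem \ref{thm:upper} for strong noise.

\begin{lem}\label{lem:rankone}
For every integer $\rho\ge1$,
\[
1+\frac{\lambda^*}\gamma\ge\frac2{\sqrt\pi}\cdot\frac{\sqrt\kappa\,e^{-\kappa}}{1+\erf\sqrt\kappa}.
\]
\end{lem}

\begin{proof}
Take $d=\rho$ and $u=0$, and let every entry of $W$ equal $w/\rho$, where $w>0$. Then $\rho(W)=\rho$. The average $y_t$ of the hidden states solves
\[
\mathrm{d}y_t=\bigl(-\gamma y_t+\tanh(wy_t)\bigr)\dd t+\sigma\rho^{-1/2}\dd\tilde B_t
\]
for a scalar Brownian motion $\tilde B$. This diffusion is ergodic, with invariant density
\[
\pi_w(y)\propto\exp\Bigl(\frac\rho{\sigma^2}\Bigl(-\gamma y^2+\frac2w\log\cosh(wy)\Bigr)\Bigr).
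\]
The vector $\epsilon_0=(1,\dots,1)^T$ is an eigenvector of the Jacobian of the drift at every state. By the ergodic theorem, almost surely
\[
\lambda=-\gamma+\int_\RR w\sech^2(wy)\,\pi_w(y)\dd y .
\]
As $w\to\infty$, the integral tends to
\[
2\Big/\int_\RR\exp\Bigl(\frac{\rho}{\sigma^2}\bigl(-\gamma y^2+2|y|\bigr)\Bigr)\dd y=\frac{2\gamma\sqrt\kappa}{\sqrt\pi\,e^\kappa(1+\erf\sqrt\kappa)} .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:sharp}
Fix $L\ge1$. For all $\kappa$ below a threshold depending only on $L$,
\[
1+\frac{\lambda^*}\gamma\le\Bigl(\frac2{\sqrt\pi}+\frac3L\Bigr)\sqrt\kappa+O_L(\kappa),
\]
where the implied constant depends only on $L$.
\end{lem}

\begin{proof}
We use the notation of Sections \ref{sec:notation} and \ref{sec:upper}, with $T=L/\gamma$. For small $\kappa$ we have $T_*=1/(4\gamma)$. Lemma \ref{lem:bootstrap} and \eqref{eq:doubling} give $K(T)=O_L(1/\sigma)$. Hence $\theta=O_L(\sqrt\kappa)$, and $\theta\le1/2$ for small $\kappa$.

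Apply Lemma \ref{lem:ibp} with $s=T_*$ and $\varphi(t)=\sinh(\gamma t)/\gamma$. Then $f_t=e^{\gamma t}\hat w_i$ and
\[
\frac{\|f\|_{L^2(0,t)}}{\varphi(t)}=\sqrt{\frac{2\gamma}{1-e^{-2\gamma t}}} .
\]
We have $\int_0^L(1-e^{-2x})^{-1/2}\dd x=\operatorname{arccosh}(e^L)\le L+\log2$. Also, $\sqrt\rho\,\EE\,\ell^i_{T_*}\le2\sqrt\kappa$ by Lemma \ref{lem:bootstrap}. Therefore
\begin{equation}\label{eq:meanell}
\sqrt\rho\,\max_i\EE\,\ell^i_T\le\Bigl(\frac{2L}{\sqrt\pi}+3\Bigr)\sqrt\kappa+O_L(\kappa).
\end{equation}

Next take $f=0$ and $\|v_0\|=1$ in \eqref{eq:variation}, and write $r=\cR\hat W\bar v+\cR\hat Wr$. The first term is explicit:
\[
(\cR\hat W\bar v)_T=e^{-L}\diag(\ell_T)\hat Wv_0 .
\]
By Lemma \ref{lem:operator}, \eqref{eq:remainder} and \eqref{eq:free}, we have $\tn{r}\le2\theta e^L$ and $\tn{\cR\hat Wr}\le2\theta^2e^L$. Expanding the squared norm of $\Phi_Tv_0=e^{-L}v_0+r_T$ gives
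\[
\EE\|\Phi_Tv_0\|^2\le e^{-2L}\Bigl(1+2\sqrt\rho\,\max_i\EE\,\ell^i_T+O_L(\kappa)\Bigr).
\]
Together with \eqref{eq:meanell}, this is a bound uniform in the initial state, the input and $v_0$. As in the proof of Theorem \ref{thm:upper}, the Markov property and the Borel--Cantelli lemma give, almost surely,
\[
\lambda\le-\gamma+\frac\gamma L\Bigl(\Bigl(\frac{2L}{\sqrt\pi}+3\Bigr)\sqrt\kappa+O_L(\kappa)\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
The upper bound in \eqref{eq:two} is Theorem \ref{thm:upper}. For the lower bound, let $c$ be the constant of Theorem \ref{thm:lower}. If $\kappa\le5/c$, the bound follows from Lemma \ref{lem:rankone}. If $\kappa>5/c$, then $k=\lfloor\rho/3\rfloor\ge\rho/5$ satisfies $k\ge\sigma^2\gamma/c$. Theorem \ref{thm:lower}(a) then gives $\lambda^*/\gamma\ge c\kappa/10$, which suffices since $\kappa>1$.

Finally, \eqref{eq:sharp} follows from Lemmas \ref{lem:rankone} and \ref{lem:sharp}, by letting $\kappa\to0$ and then $L\to\infty$.
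\end{proof}

\end{document}
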